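# Identifying Mixtures of Arbitrary Latent Trees using Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $r$ latent tree models on $n$ observed variables with $k$ states, in which each class has its own binary tree. Identifiability of the trees was known only for two or three classes under special transition matrices, for trees that share a substructure, or for randomly labelled trees. We remove these restrictions. If $n\ge Ck\log r$, where $C$ is an absolute constant, then for every choice of trees and almost every choice of parameters, the observed distribution determines the trees, the weights and the class distributions. The dependence on $r$ is optimal. The result covers the general Markov model and its standard submodels. Its proof uses random sets of leaves as proxies of the hidden class and yields a spectral algorithm. We also prove consistency of maximum likelihood and, for symmetric models, a logarithmic bound on the sample size.

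## 1 Introduction

Latent tree models explain the dependence among observed variables by a Markov process on a tree whose internal vertices are hidden. They are a basic tool in unsupervised learning [1] and the standard model in phylogenetics. A single tree can be recovered from the distribution of its leaves [2, 3]. Data, however, are often pooled over unobserved classes. For example, different parts of a genome can have different evolutionary histories. The class then influences all leaves at once, and the conditional independences on which tree reconstruction relies are lost.

For special parameter values, mixtures on different trees have the same distribution [4, 5]. The accepted goal is therefore *generic* identifiability, which allows an exceptional set of parameters of measure zero. The basic question is whether, for every $r$, mixtures of $r$ arbitrary trees are generically identifiable once there are enough leaves, and how many leaves this takes. To our knowledge, this has been open for $r\ge4$ in each of the standard models, and already for $r=2$ in the general Markov model. We show that the answer is positive and that, for a fixed alphabet, $\Theta(\log r)$ leaves are necessary and sufficient.

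### 1.1 Related work

**Two or three trees.** Allman et al. [6] prove generic identifiability of the trees in two-class Jukes–Cantor and Kimura two-parameter mixtures. Long and Sullivant [7] treat three Jukes–Cantor classes. Hollering and Sullivant [8] treat two classes under the Cavender–Farris–Neyman (CFN) and Kimura three-parameter models. These proofs rest on computations for small trees, which must be redone for each $r$. Sullivant [9] shows that a multiset of $r$ trees is determined by its restrictions to $O(\log r)$ leaves, but this does not say how to obtain the restrictions from a distribution.

**Trees with common structure.** Allman et al. [10] use Kruskal's theorem to identify mixtures of product distributions from $O(\log r)$ variables. Rhodes and Sullivant [11] extend the method to exponentially many general Markov classes. Their trees must be equal or share a substructure, including a vertex that splits the leaves into the same three sets. Arbitrary trees have no such vertex. For fully observed trees, Anandkumar et al. [12] assume a variable that is isolated in every class.

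**Random trees.** Mossel and Roch [13] fix $r$, let $n\to\infty$, and label the leaves of each tree independently at random. For reversible models with bounded branch lengths, they show that typical mixtures can be learned from polynomially many samples. The random labelling makes the trees very different from each other, and mixtures of similar trees are not covered.

**Proxies and tensor methods.** Proxy methods in causal inference eliminate a discrete hidden variable by multiplying one observable probability table by the inverse or pseudoinverse of another [14–16]. Our formula (4) has this form, and diagonalising such a product is classical [3, 14]. In our setting, no set of observed variables is independent of the others given the class. We instead view the mixture as a block term decomposition [17] and find the blocks by solving linear equations, as is done with the centroid of a multilinear map [18]. Lemma 10 is analogous to the uniqueness of ground states of parent Hamiltonians [19], and the recursion behind it resembles Fitch's parsimony algorithm [20].

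### 1.2 Overview and main contributions

We describe the setting in §2, establish identifiability in §3 and turn to estimation in §4. Open questions are collected in §5, and proofs are in Appx. A. Our contributions are as follows.

- We prove that mixtures of $r$ arbitrary binary trees are generically identifiable if $n\ge Ck\log r$ (Thm. 4). At least $\log_k r$ leaves are necessary (Remark 5).
- We recover the trees from marginals of order $O(k\log r)$, using polynomially many operations in $n$ and $r$ for fixed $k$ (Prop. 6).
- We show that maximum likelihood selects the correct trees (Prop. 7). For symmetric models with random edge parameters and arbitrary trees, $O(\log n)$ samples can be sorted exactly into their classes (Prop. 8).

## 2 Mixtures of latent tree models

**Data generating process.** Let $k\ge2$, $r\ge2$ and $n\ge4$. A *tree* has leaf set $[n]$ and internal vertices of degree three. We direct its edges away from leaf $n$. A distribution $\pi$ on $[k]$ and stochastic $k\times k$ matrices $M_{uv}$ define the leaf distribution

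$$
x\longmapsto\sum_{\sigma:\ \sigma_{[n]}=x}\pi(\sigma_n)\prod_{u\to v}M_{uv}(\sigma_u,\sigma_v),\tag{1}
$$

where $\sigma$ assigns a state to every vertex. The parameters are *nondegenerate* if all their entries are positive and every $M_{uv}$ is invertible.

A hidden class takes the value $c\in[r]$ with probability $w_c$. Class $c$ has its own tree $T_c$, its own parameters and leaf distribution $P_c$. We observe $X=(X_1,\dots,X_n)$ with distribution

$$
P=\sum_{c=1}^r w_cP_c.
$$

**Model classes.** Let $J$ be the $k\times k$ matrix with all entries $1/k$, and put $S(\theta):=J+\theta(I-J)$. In the *symmetric model*, $\pi$ is uniform and each edge $e$ has $M_e=S(\theta_e)$. This is the CFN model for $k=2$ and the Jukes–Cantor model for $k=4$. We allow any analytic model that contains it.

**Assumption 1.** *The parameter set $\Omega\subseteq\mathbb R^D$ of one class is convex with nonempty interior. For each tree, the map $\omega\mapsto(\pi,(M_e)_e)$ is injective on $\Omega$ and real-analytic on a connected open neighbourhood of $\Omega$. Its image contains the symmetric parameters for all $(\theta_e)_e$ in some nonempty open subset of $(0,1)^{2n-3}$.*

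Examples are the symmetric, Kimura, strand symmetric and general time-reversible models. Another is the general Markov model, in which the stochastic parameters are unrestricted.

We write $\mathbf T=(T_1,\dots,T_r)$ and $\xi=(w,\omega_1,\dots,\omega_r)$. The set $\Xi$ of all $\xi$ is a convex subset of $\mathbb R^{r-1+rD}$. Weights may vanish, so $\Xi$ includes mixtures with fewer than $r$ classes. *Generic* means outside a Lebesgue null subset of $\Xi$.

**Matrix notation.** A *table* is an element of $(\mathbb R^k)^{\otimes n}$. For $B\subseteq[n]$, let $F_B(Q)$ be the table $Q$ written as a matrix, with rows indexed by the states of $B$ and columns by those of the other leaves. Its column space is $V_B(Q)$, and $\dagger$ denotes the Moore–Penrose pseudoinverse. A linear map on $(\mathbb R^k)^{\otimes B}$ is said to *act on $B$*, and is applied to tables by leaving the other factors unchanged. Maps that act on disjoint sets commute.

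**Single trees.** We use the following known result.

**Theorem 1** (Steel [2], Chang [3]). *Among models (1) with nondegenerate parameters, the pairwise marginals determine the tree, which can be computed from them in polynomial time. The leaf distribution determines the parameters up to permuting the states at each internal vertex.*

## 3 Identifiability

By Thm. 1, it suffices to recover the tables $w_cP_c$ from $P$. We call $B\subseteq[n]$ a *proxy set* if the subspaces $V_B(P_1),\dots,V_B(P_r)$ are linearly independent. Let $H_B^c$ then be the map that is the identity on $V_B(P_c)$ and vanishes both on the other $r-1$ subspaces and on the orthogonal complement of the sum of all $r$. It satisfies

$$
H_B^cP_d=\mathbb 1\{c=d\}P_c,\qquad H_B^cP=w_cP_c.\tag{2}
$$

The maps $H_B^c$ are unknown, so (2) cannot be used directly. It does show that each $P_c$ can be obtained from $P$ by acting on any one proxy set. The main idea is that, for suitable proxy sets, only linear combinations of the $P_c$ have this property.

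To say which sets are suitable, fix a tree and a set $B$. Consider an edge $(u,v)$, in either orientation. If $v$ is a leaf, the edge is *readable* and *removable* when $v\notin B$, and neither when $v\in B$. Otherwise, let $(v,v_1)$ and $(v,v_2)$ be the other two edges at $v$. Then

- $(u,v)$ is *removable* if at least one of them is readable;
- $(u,v)$ is *readable* if one of them is readable and the other is removable.

We say that $B$ *spares* an internal vertex $v$ if all three edges $(v,\cdot)$ are readable. Intuitively, the three branches at $v$ can then be decoded without using $B$.

A *design* is a list of leaf sets $(A;B_1,\dots,B_n)$ with $A\cap B_j=\emptyset$ for all $j$.

**Assumption 2.** *All weights are positive and all classes are nondegenerate. The sets $A,B_1,\dots,B_n$ are proxy sets. Every internal vertex of every $T_c$ is spared by some $B_j$.*

Define the linear space

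$$
\mathcal G:=\{Q:\ \text{for every } j,\ Q=H_jP \text{ for some } H_j \text{ acting on } B_j\}.\tag{3}
$$

The condition for $j$ says that the rows of $F_{B_j}(Q)$ lie in the row space of $F_{B_j}(P)$. Thus $\mathcal G$ can be computed from $P$ and the design.

**Proposition 2.** *Under Asm. 2, the tables $P_1,\dots,P_r$ form a basis of $\mathcal G$. For $Q=\sum_c\lambda_cw_cP_c$,*

$$
F_A(Q)\,F_A(P)^\dagger=\sum_{c=1}^r\lambda_cH_A^c.\tag{4}
$$

*Hence, for almost every $Q\in\mathcal G$, applying to $P$ the spectral projectors of (4) for its nonzero eigenvalues gives exactly the tables $w_1P_1,\dots,w_rP_r$.*

We next show that a design can be found without knowing the trees. In the *random design*, each leaf belongs to $A$ independently with probability $1/10$. Given $A$, each leaf outside $A$ belongs to each $B_j$ independently with probability $1/9$.

**Proposition 3.** *There is an absolute constant $C$ such that the following holds for $n\ge Ck\log r$ and every $\mathbf T$. With probability at least $3/4$ over the random design, there is a polynomial $\Delta$ in the entries of the $r$ root distributions and transition matrices such that*

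1. *$\Delta$ does not vanish identically on the symmetric model;*
2. *Asm. 2 holds whenever $\Delta\ne0$ and all weights are positive.*

These propositions concern well-behaved mixtures. A dimension argument also excludes degenerate competitors and gives our main result.

**Theorem 4.** *Suppose that Asm. 1 holds and that $n\ge Ck\log r$. For every $\mathbf T$ and generic $\xi\in\Xi$, the following is true. If any $r$ trees $\mathbf T'$ and any $\xi'\in\Xi$ induce the same distribution as $(\mathbf T,\xi)$, then, after reordering the classes,*

$$
T'_c=T_c,\qquad w'_c=w_c,\qquad P'_c=P_c\qquad\text{for all }c\in[r].
$$

*The parameters of each class agree up to permuting the states at internal vertices.*

The trees may be equal, similar or unrelated.

**Remark 5.** The logarithmic dependence on $r$ cannot be improved. If $r>k^n$, there is a nontrivial relation $\sum_c\alpha_cP_c=0$, and summing its entries gives $\sum_c\alpha_c=0$. Any positive weight vector can be moved along $\alpha$ until one weight vanishes. This leaves $P$ unchanged, and the corresponding tree can then be replaced by any other. Thus $n\ge\log_k r$ is necessary.

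## 4 Estimation

### 4.1 Reconstruction from low-order marginals

The table $P$ has $k^n$ entries. However, its marginals are again mixtures of latent trees, so Prop. 2 can be applied to small sets of leaves. In the next statement we use exact real arithmetic, with logarithms, Gaussian draws and eigendecompositions as primitives.

**Proposition 6.** *Under the conditions of Thm. 4 and for generic $\xi$, a randomised algorithm returns the trees and weights with probability at least $1-\alpha$. It reads only marginals of $P$ on at most $\lceil Ck\log r\rceil+2$ leaves. For fixed $k$, it uses $\mathrm{poly}(n,r,\log(1/\alpha))$ operations.*

### 4.2 Reconstruction from samples

Thm. 4 places no condition on the competing parameter $\xi'$. This is what consistency of maximum likelihood requires.

**Proposition 7.** *Under the conditions of Thm. 4, let $\Omega$ be compact and $\xi$ generic. Maximise the likelihood of $m$ i.i.d. samples over all $r$-tuples of trees and over $\Xi$. There is $\delta=\delta(\mathbf T,\xi)>0$ such that the estimated multiset of trees is wrong with probability at most $(m+1)^{k^n}e^{-\delta m}$.*

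The constant $\delta$ is not explicit. For the symmetric model and fixed $r$, we can determine the order of the sample size. The argument adapts the clustering method of Mossel and Roch [13], but allows arbitrary trees.

**Proposition 8.** *Fix $k$, $r$, $w_0>0$ and a distribution $\nu$ on $[\theta_-,\theta_+]\subset(0,1)$ that is not a point mass. Consider the symmetric model on arbitrary trees, with weights at least $w_0$ and all edge parameters drawn independently from $\nu$. There are constants $K,\beta>0$ and a polynomial-time algorithm with the following property. Given $2m$ samples, where $K\log n\le m\le n^\beta$, it partitions the last $m$ exactly by class with probability $1-o(1)$ as $n\to\infty$, uniformly over the trees.*

Any method for single trees can then be run on each class. For example, let $k=2$ and $\theta_->1/\sqrt2$, and suppose that the values $-\log\theta$ in the support of $\nu$ are multiples of a fixed number. Daskalakis et al. [21, Thm. 1] recover one such tree in polynomial time from $O(\log n)$ samples, with error probability at most $1/n$. By Prop. 8, $O(\log n)$ samples suffice for all $r$ trees. This order is necessary even for a single tree [21].

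## 5 Summary and future work

Mixtures of arbitrary binary latent trees are generically identifiable, even when the number of classes grows exponentially with the number of leaves. One proof covers all the standard models and gives a reconstruction method.

The constant $C$ from our proof is very large. We therefore determine the order of the threshold in $r$, but not its value for small $r$. Our parameters also vary independently across classes, so models that tie them together need a separate analysis. Finally, it would be interesting to bound the conditioning of (3) and (4) and obtain sample sizes polynomial in both $n$ and $r$.

# Appendices

## A Proofs

We write $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$. An empty tensor product is $\mathbb R$.

### A.1 Proof of Prop. 2

We first consider a single nondegenerate model, with leaf distribution $P_0$. For $u\to v$, put $W_{uv}=M_{uv}$, except that $W_{uv}=\mathrm{diag}(\pi)M_{uv}$ if $u$ is leaf $n$. Put $W_{vu}=W_{uv}^\top$. All these matrices are invertible and have no zero entries.

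For an edge $(u,v)$ in either orientation, let $L_{uv}$ be the set of leaves on the side of $v$. For $s\in[k]$, define $\phi_{uv}(s)\in(\mathbb R^k)^{\otimes L_{uv}}$ recursively by

$$
\phi_{uv}(s)=\sum_tW_{uv}(s,t)\,\psi_{uv}(t),\qquad
\psi_{uv}(t)=\begin{cases}e_t,&v\text{ a leaf},\\ \phi_{vv_1}(t)\otimes\phi_{vv_2}(t),&\text{otherwise},\end{cases}
$$

where $v_1,v_2$ are the other neighbours of $v$. By induction, $(\phi_{uv}(s))_s$ and $(\psi_{uv}(t))_t$ are two bases of the same $k$-dimensional space $\Phi_{uv}$. At every internal vertex $v$ with neighbours $v_1,v_2,v_3$, Eq. (1) reads

$$
P_0=\sum_s\phi_{vv_1}(s)\otimes\phi_{vv_2}(s)\otimes\phi_{vv_3}(s).\tag{5}
$$

**Lemma 9.** *Fix $B\subseteq[n]$.*

*(a) If $(u,v)$ is readable, there are a linear map $R:(\mathbb R^k)^{\otimes(L_{uv}\setminus B)}\to\mathbb R^k$ and a nonzero $z\in(\mathbb R^k)^{\otimes(L_{uv}\cap B)}$ such that $R\phi_{uv}(s)=e_s\otimes z$ for all $s$.*

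*(b) If $(u,v)$ is removable, there are a linear functional $\ell$ on $(\mathbb R^k)^{\otimes(L_{uv}\setminus B)}$, a nonzero $z$ and nonzero numbers $a_s$ such that $\ell\phi_{uv}(s)=a_sz$ for all $s$.*

*Proof.* We use induction on $|L_{uv}|$. If $v$ is a leaf outside $B$, take $R=W_{uv}^{-\top}$, $\ell=e_1^\top$ and $z=1$.

Now let $v$ be internal. In both parts we may assume that $(v,v_1)$ is readable, with map $R_1$ and vector $z_1$.

For (b), choose a functional $\ell_2$ acting on $L_{vv_2}\setminus B$ such that $z_2:=\ell_2\phi_{vv_2}(1)\ne0$. This is possible because $\phi_{vv_2}(1)\neq0$. Then

$$
(e_1^\top R_1\otimes\ell_2)\,\phi_{uv}(s)=W_{uv}(s,1)\,z_1\otimes z_2,
$$

and $W_{uv}(s,1)\ne0$.

For (a), the edge $(v,v_2)$ is removable. Let $\ell_2$, $z_2$ and $(a_t)_t$ be given by (b) for that edge. Then

$$
(R_1\otimes\ell_2)\,\phi_{uv}(s)=\Big(\sum_tW_{uv}(s,t)\,a_te_t\Big)\otimes z_1\otimes z_2.
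$$

As $s$ varies, the vectors in brackets form a basis of $\mathbb R^k$. Composing with the map that sends this basis to $(e_s)_s$ gives $R$. ∎

**Lemma 10.** *Let $Q$ be a table. Suppose that for every internal vertex $v$ there are a set $B$ that spares $v$ and a map $H$ acting on $B$ with $Q=HP_0$. Then $Q$ is a multiple of $P_0$.*

*Proof.* We first show, by induction on $|L_{uv}|$, that

$$
V_{L_{uv}}(Q)\subseteq\Phi_{uv}\qquad\text{for every oriented edge }(u,v).\tag{6}
$$

This is trivial if $v$ is a leaf. Otherwise, the induction hypothesis for $(v,v_1)$ and $(v,v_2)$ gives

$$
Q=\sum_{s,t}\phi_{vv_1}(s)\otimes\phi_{vv_2}(t)\otimes q_{st},
$$

where the $q_{st}$ are tensors on the remaining leaves. Take $B$ and $H$ for $v$, and let $R_1,z_1$ and $R_2,z_2$ be given by Lemma 9(a) for the two edges.

For $s\ne t$, the functional $e_s^\top R_1\otimes e_t^\top R_2$ annihilates $P_0$, by (5). It acts outside $B$, so it commutes with $H$ and also annihilates $Q$. On the other hand, it maps $Q$ to $z_1\otimes z_2\otimes q_{st}$. Hence $q_{st}=0$ for $s\ne t$, which proves (6).

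Let $v$ be internal with neighbours $v_1,v_2,v_3$. By (6) for the edges $(v,v_i)$, the table $Q$ is a combination of the independent vectors $\bigotimes_{i=1}^3\phi_{vv_i}(s_i)$. By (6) for $(v_3,v)$ and $(v_1,v)$, only terms with $s_1=s_2$ and $s_2=s_3$ occur. Thus, for some function $g_v$,

$$
Q=\sum_sg_v(s)\,\phi_{vv_1}(s)\otimes\phi_{vv_2}(s)\otimes\phi_{vv_3}(s).
$$

Since $n\ge4$, there are adjacent internal vertices $u$ and $v$. Expanding their two expressions for $Q$ in the independent vectors $\psi_{vu}(s)\otimes\psi_{uv}(t)$ gives

$$
g_u(s)W_{uv}(s,t)=W_{uv}(s,t)g_v(t)\qquad\text{for all }s,t.
$$

No entry of $W_{uv}$ vanishes, so $g_v$ is constant. The claim follows from (5). ∎

*Proof of Prop. 2.* By (2), the $P_c$ are linearly independent and lie in $\mathcal G$. Conversely, let $Q\in\mathcal G$, with $Q=H_jP$. Since $A$ and $B_j$ are disjoint,

$$
Q_c:=H_A^cQ=H_jH_A^cP=w_cH_jP_c\qquad\text{for every }j.
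$$

By Asm. 2 and Lemma 10, $Q_c$ is a multiple of $P_c$. Moreover, $Q=H_1P=\sum_cw_cH_1P_c=\sum_cQ_c$. So the $P_c$ span $\mathcal G$.

Next, $w_cP_c=H_{B_1}^cP$ is obtained from $P$ by acting outside $A$. Hence $V_A(P_c)\subseteq V_A(P)$, and so $V_A(P)=\bigoplus_cV_A(P_c)$. The matrix $F_A(P)F_A(P)^\dagger$ is the orthogonal projector onto this space, and each $H_A^c$ vanishes on its orthogonal complement. For $Q=\sum_c\lambda_cw_cP_c$, Eq. (2) gives

$$
F_A(Q)=\Big(\sum_c\lambda_cH_A^c\Big)F_A(P).
$$

Multiplying by $F_A(P)^\dagger$ proves (4).

The $H_A^c$ are nonzero idempotents with $H_A^cH_A^d=0$ for $c\ne d$. Outside finitely many hyperplanes of $\mathcal G$, the $\lambda_c$ are distinct and nonzero. The $H_A^c$ are then the spectral projectors for the nonzero eigenvalues, and (2) gives the last claim. ∎

### A.2 Proof of Prop. 3

**Lemma 11.** *Suppose that the leaves belong to $B$ independently, each with probability at most $1/9$. Then any given internal vertex is spared with probability at least $8/27$.*

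*Proof.* We show by induction that an edge fails to be readable with probability at most $1/3$, and fails to be removable with probability at most $1/9$. This holds for edges that point to a leaf.

Otherwise, the two following edges depend on disjoint sets of leaves. The edge fails to be removable only if neither of them is readable, which has probability at most $1/9$. It fails to be readable only if neither is readable or one is not removable. This has probability at most $1/9+2/9=1/3$.

The three edges leaving an internal vertex also depend on disjoint sets of leaves, so all are readable with probability at least $(2/3)^3$. ∎

To construct proxy sets, we cut each tree into small pieces with few outside connections. Let $n\ge22$ and regard leaf $n$ as the root. An internal vertex is *heavy* if it has more than 20 leaves below it. A *bush* is the subtree rooted at a non-heavy child of a heavy vertex.

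The heavy vertices with exactly one heavy child form disjoint paths, and each of them carries one bush. Cut each maximal such path into *runs* of four consecutive vertices, leaving at most three vertices over. We define two kinds of *regions*.

- A run together with its four bushes is a region. Its *terminals* are the first and last vertices of the run. It has two *blocks*: the leaves of the first two bushes, and the leaves of the last two.
- Any other bush with at least two leaves is a region. Its only terminal is its root, and its leaves form one block.

The regions are vertex-disjoint and meet the rest of the tree only at their terminals. A region has at most 80 leaves, and a block has between 2 and 40. A leaf is *covered* if it lies in a region.

**Lemma 12.** *At least $2n/3$ leaves are covered.*

*Proof.* Let $t$ be the number of heavy vertices with no heavy child. Their subtrees are disjoint, so $t\le n/21$. There are $t-1$ vertices with two heavy children. Each maximal path lies directly above one of these $2t-1$ vertices, so there are at most $2t-1$ paths.

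Apart from leaf $n$, every uncovered leaf is a bush by itself. At most $3(2t-1)$ such bushes hang from leftover path vertices, and at most $t$ from heavy vertices with no heavy child. In total, at most $7t\le n/3$ leaves are uncovered. ∎

**Lemma 13.** *There is an absolute constant $a>0$ such that the following holds for $n\ge\max\{22,(2k/a)\log r\}$ and every $\mathbf T$. Let each leaf belong to $B$ independently with probability $1/10$. With probability at least $1-r^2e^{-an/4}$, there is a polynomial $\Delta_B$ in the entries of the transition matrices, not identically zero on the symmetric model, such that $B$ is a proxy set whenever $\Delta_B\ne0$.*

*Proof.* **Step 1: a spanning family.** Let $G$ be the leaf set of a region of $T_c$, and let $s$ assign states to its terminals. Define $\chi_G(s)\in(\mathbb R^k)^{\otimes G}$ by multiplying the transition probabilities on the edges inside the region and summing over the states of its non-terminal internal vertices.

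Let $\Psi_c$ be the matrix with columns

$$
\bigotimes_{G\subseteq B}\chi_G(s_G)\ \otimes\ \bigotimes_ie_{y_i}.
$$

Here $G$ ranges over the regions of $T_c$ whose leaves all lie in $B$, and $i$ ranges over the other leaves of $B$. There is one column for each choice of $(s_G)_G$ and $(y_i)_i$.

Conditioning on the terminal states in (1) shows that $V_B(P_c)$ lies in the range of $\Psi_c$. Therefore $B$ is a proxy set whenever

$$
\Psi=[\Psi_1\mid\cdots\mid\Psi_r]
$$

has independent columns. We will take $\Delta_B$ to be a maximal minor of $\Psi$. On the symmetric model, these minors are polynomials in the edge parameters. It thus suffices to find *complex* edge parameters for which the columns are independent.

**Step 2: a complex specialisation.** Draw $\zeta_{ci}\in\{1,\sqrt{-1}\}$ uniformly and independently for all classes $c$ and leaves $i$. In $T_c$, set

- $\theta=\zeta_{ci}$ on the edge at leaf $i$;
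- $\theta=0$ on the middle edge of each run;
- $\theta=1$ on all other edges.

Since $J$ is an orthogonal projector, $S(\zeta_{ci})$ is unitary. The vectors $u_{ci}(s):=S(\zeta_{ci})e_s$ therefore form an orthonormal basis of $\mathbb C^k$. For a region with one block $G$, or with two blocks $G_1,G_2$, we obtain respectively

$$
\chi_G(s)=\bigotimes_{i\in G}u_{ci}(s),\qquad
\chi_G(s,t)=\frac1k\bigotimes_{i\in G_1}u_{ci}(s)\otimes\bigotimes_{i\in G_2}u_{ci}(t).
$$

In particular, the columns of each $\Psi_c$ are nonzero and orthogonal.

For each leaf $i$ covered in $T_c$, fix another leaf $i_c$ of the same block. Let $E_i^c$ be the orthogonal projector, acting on $\{i,i_c\}$, onto the span of the vectors $u_{ci}(s)\otimes u_{c,i_c}(s)$, $s\in[k]$. If all leaves of the region of $i$ lie in $B$, then $E_i^c$ fixes every column of $\Psi_c$.

**Step 3: a local angle bound.** Let $c\ne d$, let $i$ be covered in both trees, and suppose that

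$$
\zeta_{ci}\ne\zeta_{di},\qquad\zeta_{c,i_c}=\zeta_{d,i_c}.\tag{7}
$$

The numbers $\langle u_{ci}(s),u_{di}(t)\rangle$ are then the entries of $S(\pm\sqrt{-1})$. Their squared moduli are $(1+(k-1)^2)/k^2$ on the diagonal and $2/k^2$ elsewhere. Both are at most $1-1/k$. We claim that, in operator norm,

$$
\|E_i^cE_i^d\|\le\sqrt{1-1/k}\le e^{-1/(2k)}.\tag{8}
$$

The left-hand side is the norm of the matrix of inner products between orthonormal bases of the two ranges.

If $i_c=i_d$, the two classes use the same basis at that leaf, by (7). The matrix is then diagonal, with entries $\langle u_{ci}(s),u_{di}(s)\rangle$.

If $i_c\ne i_d$, work on the three leaves $(i,i_c,i_d)$ and use the bases

$$
u_{ci}(s)\otimes u_{c,i_c}(s)\otimes u_{d,i_d}(t)
\qquad\text{and}\qquad
u_{di}(t)\otimes u_{c,i_c}(s)\otimes u_{d,i_d}(t),
$$

both indexed by $(s,t)\in[k]^2$. The matrix is again diagonal, with entries $\langle u_{ci}(s),u_{di}(t)\rangle$. This proves (8).

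**Step 4: many disjoint local bounds.** Fix $c\ne d$. Let $N_i$ be the set of leaves that share a region with $i$ in $T_c$ or in $T_d$, including $i$ itself. Then $|N_i|\le160$, and $j\in N_i$ if and only if $i\in N_j$. Thus $N_i$ meets $N_j$ for at most $160^2$ leaves $j$.

By Lemma 12, at least $n/3$ leaves are covered in both trees. Among them we can greedily choose at least $n/(3\cdot160^2)$ whose sets $N_i$ are pairwise disjoint. This choice depends only on the trees.

Call a chosen leaf $i$ *active* if $N_i\subseteq B$ and (7) holds. These events are independent, and each has probability at least $10^{-160}/4$. So the expected number of active leaves is at least $2an$ for an absolute constant $a>0$. By the Chernoff bound, at least $an$ leaves are active, except with probability $e^{-an/4}$.

On that event, let $x$ and $y$ lie in the ranges of $\Psi_c$ and $\Psi_d$. Projectors belonging to different active leaves act on disjoint sets. Hence (8) gives

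$$
|\langle x,y\rangle|
=\Big|\Big\langle x,\prod_{i\text{ active}}E_i^cE_i^d\,y\Big\rangle\Big|
\le e^{-an/(2k)}\|x\|\|y\|\le\frac1r\|x\|\|y\|.\tag{9}
$$

**Step 5: independence.** With probability at least $1-r^2e^{-an/4}$ over $(B,\zeta)$, Eq. (9) holds for all pairs $c\neq d$. Suppose then that $\sum_cx_c=0$, with $x_c$ in the range of $\Psi_c$, and choose $c$ so that $\|x_c\|$ is largest. We get

$$
\|x_c\|^2\le\sum_{d\ne c}|\langle x_c,x_d\rangle|\le\frac{r-1}r\|x_c\|^2,
$$

so all $x_d$ vanish. Together with Step 2, this shows that the columns of $\Psi$ are independent. Therefore, with at least the stated probability over $B$, some choice of $\zeta$ makes them independent. ∎

*Proof of Prop. 3.* Marginally, each of $A,B_1,\dots,B_n$ contains every leaf independently with probability $1/10$. For large $C$, Lemma 13 applies to each of them. Given $A$, the $B_j$ are independent and satisfy the hypothesis of Lemma 11. The probability that the conclusion of Lemma 13 fails for some set, or that some internal vertex is spared by no $B_j$, is therefore at most

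$$
(n+1)r^2e^{-an/4}+rn(19/27)^n.
$$

The condition $n\ge Ck\log r$ implies $r\le e^{n/(2C)}$ and $n\ge C$. So the bound is at most $1/4$ for a sufficiently large absolute constant $C$.

On the complementary event, let $\Delta$ be the product of $\Delta_A$, the $\Delta_{B_j}$, all entries of the root distributions and transition matrices, and the determinants of all transition matrices. On the symmetric model, each factor is a nonzero polynomial in the edge parameters, and hence so is their product. If $\Delta\ne0$ and the weights are positive, Asm. 2 holds. ∎

### A.3 Proof of Thm. 4

*Proof.* Let $N=r-1+rD$, and let $f_{\mathbf T}(\xi)$ denote the mixture distribution. There are finitely many $\mathbf T'$, so we may fix one.

Since $3/4+3/4>1$, some design satisfies the conclusion of Prop. 3 for both $\mathbf T$ and $\mathbf T'$, with polynomials $\Delta$ and $\Delta'$. Let $Z$ and $Z'$ be the zero sets in $\Xi$ of $\Delta\prod_cw_c$ and $\Delta'\prod_cw_c$. A nonzero polynomial does not vanish on a nonempty real open set. By Asm. 1, both functions are therefore analytic in $\xi$ and not identically zero. So $Z$ and $Z'$ are relatively closed null sets.

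Suppose that $f_{\mathbf T}(\xi)=f_{\mathbf T'}(\xi')$ with $\xi\notin Z$ and $\xi'\notin Z'$. Both mixtures satisfy Asm. 2 for the same design. The procedure in Prop. 2 depends only on the distribution and the design, so

$$
\{w_cP_c:c\in[r]\}=\{w'_cP'_c:c\in[r]\}.
$$

Summing the entries of each table identifies the weights. Thm. 1 then gives the remaining conclusions.

It remains to exclude $\xi'\in Z'$. We show that $f_{\mathbf T}^{-1}(f_{\mathbf T'}(Z'))$ is a null set.

The preceding argument, applied with $\mathbf T$ on both sides, and the injectivity in Asm. 1 show that $f_{\mathbf T}$ is finite-to-one on $\Xi\setminus Z$. By analyticity, its Jacobian attains its maximal rank on an open set of full measure in $\Xi$. If that rank were less than $N$, the constant rank theorem would give an infinite fibre in $\Xi\setminus Z$. So the rank is $N$ almost everywhere. Up to a null set, $\Xi$ is thus covered by countably many balls on which $f_{\mathbf T}$ is bi-Lipschitz onto its image.

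The map $f_{\mathbf T'}$ is locally Lipschitz, and $Z'$ is null in $\mathbb R^N$. Hence $f_{\mathbf T'}(Z')$ has $N$-dimensional Hausdorff measure zero. Its preimage under $f_{\mathbf T}$ in each of the balls is therefore null. ∎

### A.4 Proof of Prop. 6

*Proof.* Fix a set $L_0$ of $\lceil Ck\log r\rceil$ leaves that contains leaf $n$. For each pair of leaves $i,j$, let $L=L_0\cup\{i,j\}$. The marginal of $P$ on $L$ is a mixture on the restricted trees, whose transition matrices are products along edge-disjoint paths.

Apply Prop. 3 to the restricted trees. Since $S(\theta)S(\theta')=S(\theta\theta')$, each resulting polynomial $\Delta$ remains nonzero on the symmetric model of the original trees. There are finitely many sets $L$ and designs. For generic $\xi$, all these polynomials are therefore nonzero, and the weights are positive and distinct.

For each $L$, draw a random design, compute $\mathcal G$, draw a Gaussian $Q\in\mathcal G$ and apply Prop. 2. With probability at least $3/4$, this returns the weighted class marginals on $L$. Repeat $O(\log(n/\alpha))$ times and keep the most frequent output. With probability at least $1-\alpha$, the result is correct for every $L$.

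The total mass of a weighted marginal is $w_c$, so the classes can be matched across the sets $L$. This gives all pairwise marginals of each $P_c$, and Thm. 1 gives $T_c$. Each table has $k^{|L|}=r^{O(k\log k)}$ entries, which proves the bound on the number of operations. ∎

### A.5 Proof of Prop. 7

*Proof.* We compare likelihoods through Pinsker's inequality, as in the consistency proof of [16]. The distributions that arise from other multisets of trees form a compact set. By Thm. 4, this set has $\ell_1$ distance $\eta>0$ from $P$.

Let $\widehat P$ be the empirical distribution and $\widetilde P$ the fitted one. Since $\widetilde P$ maximises the likelihood,

$$
\mathrm{KL}(\widehat P\|\widetilde P)\le\mathrm{KL}(\widehat P\|P)=:\kappa,
$$

and so $\|\widetilde P-P\|_1\le2\sqrt{2\kappa}$. A wrong multiset of trees thus requires $\kappa\ge\eta^2/8$. By the method of types [22, Thm. 11.2.1], $\Pr(\kappa>\delta)\le(m+1)^{k^n}e^{-\delta m}$ for every $\delta>0$. Take $\delta=\eta^2/9$. ∎

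### A.6 Proof of Prop. 8

*Proof.* Constants may depend on $k,r,w_0$ and $\nu$. Define

$$
Y_{ij}:=\frac{k\,\mathbb 1\{X_i=X_j\}-1}{k-1}\in[-1,1].
$$

Its mean $\rho^c_{ij}$ in class $c$ is the product of the edge parameters on the path from $i$ to $j$ in $T_c$. Choose one pair of leaves from each block of $T_c$, and call the set of these pairs $\mathcal P_c$. By Lemma 12, $|\mathcal P_c|\ge n/60$. Their paths are edge-disjoint and have at most 41 edges.

**Selecting pairs.** Put $\tau=w_0\theta_-^{41}$. Let $\mathcal E$ be the set of pairs for which the average of $Y_{ij}$ over the first $m$ samples is at least $2\tau/3$. For large $K$, Hoeffding's inequality shows that, with probability $1-o(1)$, all averages are within $\tau/3$ of their means.

On this event, $\mathcal E$ contains every $\mathcal P_c$. Each pair in $\mathcal E$ has $\rho^c_{ij}\ge\tau/3$ for some $c$, and is thus at bounded distance in some tree. So the graph $\mathcal E$ has bounded degree. We regard each $\rho^c$ as a vector indexed by $\mathcal E$.

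For $c\ne d$, the variables $\rho^c_{ij}$ with $ij\in\mathcal P_c$ are independent of each other and of the parameters of class $d$. Their variances are bounded below, because $\nu$ is not a point mass. Apply Hoeffding's inequality to $\sum_{ij\in\mathcal P_c}(\rho^c_{ij}-\rho^d_{ij})^2$. It gives a constant $\epsilon>0$ such that, with probability $1-o(1)$,

$$
\|\rho^c-\rho^d\|^2\ge10\epsilon n\qquad\text{for all }c\ne d.\tag{10}
$$

**Concentration.** Condition on the parameters, the first $m$ samples and the class labels, and assume the events above. For two distinct later samples $X,X'$ from classes $c,d$, put

$$
\Gamma(X,X'):=\sum_{ij\in\mathcal E}Y_{ij}Y'_{ij}.
$$

Its mean is $\langle\rho^c,\rho^d\rangle$. Its variance is at most

$$
\sum_{ij,\,i'j'\in\mathcal E}\big(|\mathrm{Cov}_c(Y_{ij},Y_{i'j'})|+|\mathrm{Cov}_d(Y_{ij},Y_{i'j'})|\big).
$$

We bound the terms for class $c$; those for $d$ are treated in the same way. Let $h=\frac12\log_2n$. In only $O(n^{3/2})$ terms is one of $i,j$ within distance $h$ of one of $i',j'$ in $T_c$. Consider any other term.

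Identify the states with $\mathbb Z_k$. The increments along the edges are independent, and $Y_{ij}$ depends only on those on its path. So the covariance vanishes if the two paths are edge-disjoint.

Otherwise, the subtree spanned by the four leaves pairs $i$ with one of $i',j'$. These paired leaves are more than $h$ edges apart. So one of them, say $i$, is joined to the rest of that subtree by a path of at least $h/2$ edges. It follows that $|\mathbb E_c[Y_{ij}\mid X_j,X_{i'},X_{j'}]|\le\theta_+^{h/2}$, and the covariance is at most $2\theta_+^{h/2}$ in absolute value.

The variance is therefore $O(n^{2-3\beta})$ for some $\beta>0$. By Chebyshev's inequality and $m\le n^\beta$, all values of $\Gamma$ are within $\epsilon n$ of their means with probability $1-O(n^{-\beta})$.

**Clustering.** Put $X$ and $X'$ together if

$$
|\Gamma(X,X'')-\Gamma(X',X'')|\le2\epsilon n
$$

for every other sample $X''$ among the last $m$. Samples from the same class pass this test.

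If the classes $c$ and $d$ differ, (10) shows that $|\langle\rho^c-\rho^d,\rho^b\rangle|\ge5\epsilon n$ for some $b\in\{c,d\}$. With probability $1-o(1)$, every class has at least $w_0m/2\ge2$ samples among the last $m$. There is then a further sample $X''$ from class $b$. It gives a difference of at least $3\epsilon n$, so the pair fails the test. ∎
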